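# A Sharp Threshold for Noise Tolerance in Life-Long Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In life-long matrix completion, the unit-norm columns of an $m\times n$ matrix of rank $r$ arrive one at a time. Each is perturbed by arbitrary noise of norm at most $\epsilon$ and must be completed from a few of its entries. Balcan and Zhang state an error of order $(m/d)\sqrt{r\epsilon}$ per column from $d$ samples per column. We determine how far this can be improved. For fixed $\gamma>0$ and large $r$, we give an online algorithm with error $(1+\gamma)\sqrt r\,\epsilon$. It uses $O(\mu_0r\log(n/\delta))$ samples per column, where $\mu_0$ is the incoherence and $\delta$ the failure probability, plus the cost of $O(r\log(1/\epsilon))$ full columns. In contrast, when the noise is small, error $(1-\gamma)\sqrt r\,\epsilon$ requires $\Omega(mn)$ samples, even for offline adaptive algorithms. This holds for streams of length up to $r^2/2$ when $r$ is a power of four, and that range is essentially the largest possible. We also find the optimal cost per column below the threshold, and show that error $O(\epsilon)$ has a start-up cost exponential in $r$.

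## 1 Introduction

A life-long learner meets tasks in sequence and uses what earlier tasks share to make later ones cheap. Balcan and Zhang [BZ16] applied this idea to matrix completion. The tasks are the columns of a low-rank matrix. The learner measures some of them in full and completes the others from a few random entries.

The natural requirement here is that *every* column be accurate. A column may hold the ratings of one movie or the latencies of one host, and it is used as soon as it is completed. A small average error over the matrix says little about that particular movie or host.

Without noise, $O(\mu_0r\log(r/\delta))$ samples per column suffice [BZ16]. Under bounded deterministic noise the picture has been much less clear. The stated error scales with $\sqrt\epsilon$, and both the error and the sample size grow with the number of rows. Reading the whole matrix gives error $\epsilon$. We ask how close to $\epsilon$ one can get at the noiseless cost, and what it costs to get closer.

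**Our Contributions:** The answer is a threshold at error $\sqrt r\,\epsilon$, with leading constant one.

- We give an algorithm that approaches the threshold from above with $O(\mu_0r\log(n/\delta))$ samples per column. The same algorithm attains any error $\lambda\epsilon$ with $\lambda\ge30$, using $(\lambda\epsilon)^{-2}$ times as many samples (Theorem 1).
- We prove lower bounds for all algorithms. For $\delta\le1/n$, they match both costs per column up to constant factors, on the two sides of the threshold (Theorem 6 and Corollary 7).
- We show what longer streams can buy. Up to a factor $\log(1/\epsilon)$, the start-up cost is $r$ full columns just above the threshold and $r^2$ just below it. For error $O(\epsilon)$ it is $e^{\Theta(r)}$ (Theorem 8 and Table 1).

For example, let $r$ be a large power of four, $m=n=r^2/2$, $\mu_0=4$, $\epsilon=1/(4r)$ and $\delta=1/n$. Then error $1.01\sqrt r\,\epsilon$ takes $O(n^{3/2}\log n)$ samples, while error $0.99\sqrt r\,\epsilon$ takes $\Omega(n^2)$.

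## 2 Preliminaries

**Notations:** We write $M_t$ for the $t$-th column of $M$, $\|\cdot\|$ for the Euclidean or operator norm, $P_U$ for the orthogonal projection onto $U$, and $e_i$ for a standard basis vector. For a matrix or list of vectors $Y$, let $\mathrm{ac}(Y)=\{Ya:\|a\|_1\le1\}$ be its absolute convex hull. It equals $\{0\}$ when $Y$ is empty. Logarithms are natural, and $c,C$ denote positive absolute constants.

### 2.1 Problem Setup

The columns of the clean matrix $L\in\mathbb R^{m\times n}$ are unit vectors in an unknown $r$-dimensional subspace $U$. The algorithm must output an estimate $\widehat M_t$ before column $t+1$ arrives. Throughout, $2\le r\le n$, $0<\epsilon\le1/4$ and $0<\delta\le1/8$. All parameters are known to the algorithm.

**Noise Model:** The algorithm observes entries of $M=L+E$, where $\|E_t\|\le\epsilon$ for every $t$. The noise is otherwise arbitrary and may be concentrated on one entry. Both $L$ and $E$ are fixed before the algorithm starts.

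**Incoherence:** We assume $\|P_Ue_i\|^2\le\mu_0r/m$ for all $i$. Writing $h=\mu_0r$, this is equivalent to
$$u_i^2\le (h/m)\|u\|^2\qquad\text{for all }u\in U,\ i\in[m].\tag{1}$$

**Sampling Model:** Our algorithm uses the two operations of [BZ16]. It draws uniformly random entries of the current column, possibly in several batches, or it measures that column in full. Our lower bounds allow any entry of any column to be read at any time.

An algorithm has *amplification* $\lambda$ if on every instance, with probability at least $1-\delta$,
$$\|\widehat M_t-L_t\|\le\lambda\epsilon\qquad\text{for all }t.$$
Its *sample complexity* is the maximum over instances of the expected number of entries it reads. Let $T^*(\lambda)$ be the least sample complexity of an online algorithm with amplification $\lambda$. Reading everything shows that $T^*(\lambda)\le mn$ for $\lambda\ge1$.

## 3 Main Results

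We first give the algorithm, then the matching lower bounds, and then the extension to long streams.

### 3.1 Upper Bound

The algorithm separates prediction from verification. It keeps a dictionary $Y$ of fully measured columns. To predict a column $y$, it draws $d_0=\lceil8h\log(200r)\rceil$ independent uniform rows. Let $R$ be restriction to those rows, multiplied by $\sqrt{m/d_0}$. The prediction is the ridge estimate
$$\hat y=Yb,\qquad b=\arg\min_{b'}\ \|R(y-Yb')\|^2+100\epsilon^2\|b'\|^2.\tag{2}$$

This prediction is usually within $10\epsilon$ of $y$. The difficulty is to recognize when it is not. Fresh samples can verify it outside a small fraction $p$ of the rows. To control the remaining rows, we check that $\hat y$ is close to a combination of dictionary columns with small $\ell_1$ coefficient norm, which forces it to be close to $U$. The factor $\sqrt r$ comes only from this second test.

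> **Algorithm 1: Life-Long Completion with Verified Predictions**
>
> **Input:** Columns arriving over time, and parameters $p\in(0,1]$, $\Lambda\ge1$, $\rho\in(0,\infty]$.
>
> **Initialize:** $Y=\emptyset$, $d_1=\lceil8p^{-1}\log(n^2/\delta)\rceil$, $d=d_0+d_1$, $q=\min\{1,d/m\}$.
>
> **For** each column $y=M_t$, repeat Steps 1–5 for at most $n$ rounds:
>
> 1. With probability $q$, stop the rounds.
> 2. Compute $\hat y$ by (2) from fresh rows.
> 3. *Sample test.* Let $Z_i=\min\{1,\ pm(\hat y_i-y_i)^2/(20\epsilon)^2\}$. Draw $d_1$ fresh independent uniform rows, and pass if the average of $Z_i$ over them is at most $p/2$.
> 4. *Hull test.* Pass if $\mathrm{dist}(\hat y,\Lambda\,\mathrm{ac}(Y))\le\Lambda\rho+10\epsilon$.
> 5. If both tests pass, clip the entries of $\hat y$ to $[-\sqrt{h/m},\sqrt{h/m}]$, output the result, and go to the next column.
>
> If no round produced an output, measure $y$ in full, output it, and append it to $Y$.

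Each round solves one ridge regression and one convex quadratic program.

#### 3.1.1 Recovery Guarantee

**Theorem 1 (Robust Recovery).** *For suitable parameters, Algorithm 1 has the following guarantees.*

*(a) For $0<\gamma\le1$, it has amplification $(1+\gamma)\sqrt r+C/\gamma$ and sample complexity*
$$O\big(\gamma^{-1}\mu_0rn\log(n/\delta)+\gamma^{-4}mr\log(1/\epsilon)\big).$$

*(b) For $30\le\lambda\le1/\epsilon$, it has amplification $\lambda$ and sample complexity*
$$O\big((\lambda\epsilon)^{-2}\mu_0rn\log(n/\delta)+mr\log(1/\epsilon)\big).$$

*Proof of Theorem 1.* We begin by showing that accepted predictions are accurate.

**Lemma 2.** *With probability at least $1-\delta$, every column satisfies*
$$\|\widehat M_t-L_t\|^2\le(21\epsilon)^2+4ph.\tag{3}$$
*On the same event, if $ph\le1/4$, every column also satisfies*
$$\|\widehat M_t-L_t\|\le\frac{\Lambda(\epsilon+\rho)+40\epsilon}{\sqrt{1-2ph}}.\tag{4}$$

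*Proof.* A fully measured column has error at most $\epsilon$. For a prediction, let $\bar Z=\frac1m\sum_iZ_i$. If $\bar Z>p$, the Chernoff bound shows that the sample test passes with probability at most $e^{-pd_1/8}\le\delta/n^2$. There are at most $n^2$ tests. So with probability at least $1-\delta$, every accepted prediction has $\bar Z\le p$.

Fix such a prediction and let $J=\{i:Z_i=1\}$. Then $|J|\le pm$, and $\hat y-M_t$ has norm at most $20\epsilon$ outside $J$. Hence $v=\hat y-L_t$ satisfies $\|v_{J^c}\|\le21\epsilon$.

By (1), the entries of $L_t$ lie in the clipping interval. Clipping therefore increases the error in no coordinate, and it leaves squared error at most $4h/m$ in each coordinate of $J$. This gives (3).

Every point of $\Lambda\,\mathrm{ac}(Y)$ is within $\Lambda\epsilon$ of $U$. So the hull test gives
$$\|v-P_Uv\|=\mathrm{dist}(\hat y,U)\le\Lambda(\epsilon+\rho)+10\epsilon.$$
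By Cauchy–Schwarz, $\|P_Uv_J\|^2\le\|v\|^2\sum_{i\in J}\|P_Ue_i\|^2\le ph\|v\|^2$. Thus $\|P_Uv\|^2\le2(21\epsilon)^2+2ph\|v\|^2$. Adding the two orthogonal components,
$$(1-2ph)\|v\|^2\le(\Lambda(\epsilon+\rho)+10\epsilon)^2+(30\epsilon)^2,$$
which implies (4). ∎

Next we study the predictor. Call $y$ *predictable* from $Y$ if the estimate (2) satisfies $\|\hat y-y\|\le10\epsilon$ with probability at least $1/2$. The noisy dictionary need not be incoherent, so we cannot argue that sampling preserves its span. We instead fix one row sample for an entire sequence of columns, count the mistakes, and then average over the sample.

**Lemma 3.** *In any sequence $y_1,\dots,y_K$ of columns of $M$, the number of $j$ for which $y_j$ is not predictable from $y_1,\dots,y_{j-1}$ is at most $K/2+Cr\log(1/\epsilon)$.*

*Proof.* Write $y_j=l_j+\xi_j$, where $l_j$ is the clean column. Draw one $R$ and use it for all $K$ predictions $\hat y_j$. Call $j$ a *mistake* if $\|\hat y_j-y_j\|>10\epsilon$. Put $W=\epsilon^{-2}\sum_j\|R\xi_j\|^2$, so that $\mathbb EW\le K$.

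By the matrix Chernoff bound (Lemma 10), with probability at least $0.99$,
$$\tfrac12\|u\|^2\le\|Ru\|^2\le2\|u\|^2\qquad\text{for all }u\in U.\tag{5}$$
Fix an $R$ satisfying (5), and set
$$\kappa=100\epsilon^2,\qquad x_j=Ry_j,\qquad V_j=\kappa I+\sum_{i\le j}x_ix_i^T,\qquad s_j=x_j^TV_{j-1}^{-1}x_j.$$

*Indices with $s_j>1$.* The matrix determinant lemma gives $\sum_j\log(1+s_j)=\log\det(V_K/\kappa)$. We have $V_K/\kappa\preceq I+A+B$, where
$$A=\frac2\kappa\sum_j(Rl_j)(Rl_j)^T,\qquad B=\frac2\kappa\sum_j(R\xi_j)(R\xi_j)^T.$$
Here $A$ has rank at most $r$ and trace at most $4K/\kappa$, while $\mathrm{tr}\,B=W/50$. Since $\log\det(I+A+B)\le\log\det(I+A)+\mathrm{tr}\,B$,
$$\sum_j\log(1+s_j)\le r\log\Big(1+\frac K{100r}\cdot\frac4{\epsilon^2}\Big)+\frac W{50}\le\frac K{100}+r\log\Big(1+\frac4{\epsilon^2}\Big)+\frac W{50}.$$
Dividing by $\log2$, at most $0.015K+0.03W+Cr\log(1/\epsilon)$ indices have $s_j>1$.

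*Mistakes with $s_j\le1$.* For an $m\times d_0$ matrix $\Theta$, let
$$f_j(\Theta)=\kappa\|\Theta\|_F^2+\sum_{i\le j}\|y_i-\Theta x_i\|^2.$$
Its minimizer is $\Theta_j=(\sum_{i\le j}y_ix_i^T)V_j^{-1}$. The identity $(X^TX+\kappa I)^{-1}X^T=X^T(XX^T+\kappa I)^{-1}$ shows that $\hat y_j=\Theta_{j-1}x_j$. Moreover,
$$f_j(\Theta_{j-1}+\Delta)=\min f_{j-1}+\mathrm{tr}(\Delta V_{j-1}\Delta^T)+\|y_j-\hat y_j-\Delta x_j\|^2.$$
The minimum over $\Delta$ of the last two terms is $\|y_j-\hat y_j\|^2/(1+s_j)$. Summing over $j$ gives the ridge regression identity (see [AW01, ZK13])
$$\sum_j\frac{\|y_j-\hat y_j\|^2}{1+s_j}=\min f_K.\tag{6}$$

Let $\Theta$ map $Ru$ to $u$ for $u\in U$, and vanish on $(RU)^\perp$. By (5), $\|\Theta\|^2\le2$ and $\|\Theta\|_F^2\le2r$. Also $y_j-\Theta x_j=\xi_j-\Theta R\xi_j$. Therefore
$$\min f_K\le(200r+2K+4W)\epsilon^2.$$
A mistake with $s_j\le1$ contributes more than $50\epsilon^2$ to (6). There are thus at most $4r+0.04K+0.08W$ such mistakes.

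When (5) fails, we bound the number of mistakes by $K$. In total, the expected number of mistakes is at most
$$0.055K+0.11\,\mathbb EW+0.01K+Cr\log(1/\epsilon)\le K/4+Cr\log(1/\epsilon).$$
Each unpredictable column is a mistake with probability greater than $1/2$, and the lemma follows. ∎

We now account for the hull test. Call a sequence $y_1,\dots,y_K$ in a Euclidean space *$(\Lambda,\rho)$-extreme* if
$$\mathrm{dist}\big(y_j,\Lambda\,\mathrm{ac}(y_1,\dots,y_{j-1})\big)>\Lambda\rho\qquad\text{for all }j.$$
By separation, this holds exactly when for each $j$ there is a vector $\theta_j$ with
$$\langle\theta_j,y_j\rangle>\Lambda\Big(\max_{i<j}|\langle\theta_j,y_i\rangle|+\rho\|\theta_j\|\Big).\tag{7}$$
An empty maximum is zero. Let $K_{\rm ext}$ be the greatest length of a $(\Lambda,\rho)$-extreme sequence of columns of $M$. When $\rho=\infty$ it is zero.

**Lemma 4.** *Algorithm 1 reads $O(nd+mr\log(1/\epsilon)+mK_{\rm ext})$ entries in expectation.*

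*Proof.* If $d\ge m$, it reads $mn\le nd$ entries. So assume $q=d/m$, and let $K$ be the final size of the dictionary. Each round ends at Step 1 with probability $q$, and a column is then stored. Hence the expected number of rounds is at most $\mathbb EK/q$. The expected number of entries read is at most $d\,\mathbb EK/q+m\,\mathbb EK=2m\,\mathbb EK$.

Call an arriving column *regular* if it is predictable from the current $Y$ and lies within $\Lambda\rho$ of $\Lambda\,\mathrm{ac}(Y)$. For such a column, Step 2 gives $\|\hat y-y\|\le10\epsilon$ with probability at least $1/2$. In that case the hull test passes. Also $\bar Z\le p/4$, so the sample test passes with probability at least $1/2$ by Markov's inequality.

A regular column therefore survives $j$ rounds with probability at most $(3/4)^j$, and it is stored with probability at most $4q+(3/4)^n$. The number $K_{\rm reg}$ of stored regular columns satisfies $\mathbb EK_{\rm reg}\le4qn+2$.

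The stored columns that were farther than $\Lambda\rho$ from the scaled hull form an extreme sequence. Lemma 3 holds for every sequence, so it applies to the realized dictionary. Thus
$$K\le K_{\rm reg}+K_{\rm ext}+K/2+Cr\log(1/\epsilon).$$
Rearranging and taking expectations completes the proof. ∎

It remains to bound the length of an extreme sequence. We use a regularized form of Khachiyan's determinant argument [Kha96].

**Lemma 5.** *Let $y_1,\dots,y_K$ be a $(\Lambda,\rho)$-extreme sequence of vectors of norm at most $b$. Suppose each is within distance $\nu$ of a fixed subspace of dimension $D\ge1$. If $0<\gamma\le1$ and $\Lambda^2\ge(1+\gamma)(D+\nu^2/\rho^2)$, then*
$$K\le16\gamma^{-2}\big(D\log(1+b^2/\rho^2)+\nu^2/\rho^2\big).$$

*Proof.* Put $D'=D+\nu^2/\rho^2$, $x=\gamma/8$ and $\sigma=x/D'$. Define
$$G_0=0,\qquad G_j=(1-\sigma)G_{j-1}+\sigma y_jy_j^T,\qquad\Phi(G)=\log\det(I+G/\rho^2).$$
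Each $G_j$ is a nonnegative combination of the matrices $y_iy_i^T$, $i\le j$, with total weight at most one. Its eigenvalues $g_i$ are therefore at most $b^2$, and all but the largest $D$ of them sum to at most $\nu^2$. Consequently,
$$\Phi(G_j)\le D\log(1+b^2/\rho^2)+\nu^2/\rho^2,\qquad\sum_i\frac{g_i}{g_i+\rho^2}\le D'.\tag{8}$$

Multiplying $G_{j-1}$ by $1-\sigma$ changes $\Phi$ by
$$\sum_i\log\Big(1-\frac{\sigma g_i}{g_i+\rho^2}\Big)\ge-(\sigma+\sigma^2)D'\ge-x-x^2.$$

By (7), $\langle\theta_j,y_j\rangle^2>\Lambda^2\,\theta_j^T(G_{j-1}+\rho^2I)\theta_j$. Cauchy–Schwarz then gives $y_j^T(G_{j-1}+\rho^2I)^{-1}y_j>\Lambda^2$, and this remains true after $G_{j-1}$ is shrunk. So adding $\sigma y_jy_j^T$ raises $\Phi$ by at least
$$\log(1+\sigma\Lambda^2)\ge\log(1+(1+\gamma)x)\ge(1+\gamma)x-2x^2.$$
The net gain in each step is at least $\gamma x-3x^2\ge\gamma^2/16$. Since $\Phi(G_0)=0$, the first bound in (8) proves the lemma. ∎

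We can now prove the theorem. For (a), take
$$p=\gamma/(4h),\qquad\rho=\gamma\epsilon,\qquad\Lambda^2=(1+\gamma)(r+\gamma^{-2}).$$
Lemma 5 with $D=r$, $\nu=\epsilon$ and $b=2$ gives $K_{\rm ext}=O(\gamma^{-4}r\log(1/\epsilon))$. Since $d=O(\gamma^{-1}h\log(n/\delta))$, Lemma 4 gives the sample complexity. By (4), the amplification is at most
$$(1+\gamma)\big((1+\gamma)\Lambda+40\big)\le(1+7\gamma)\sqrt r+88/\gamma.$$
Replacing $\gamma$ by $\gamma/7$ proves (a).

For (b), take $\Lambda=1$, $\rho=\infty$ and $p=(\lambda\epsilon)^2/(8h)$. By (3), the squared error is at most $(441+\lambda^2/2)\epsilon^2\le\lambda^2\epsilon^2$. Lemma 4 with $K_{\rm ext}=0$ gives the sample complexity. ∎

The closest earlier result is Theorem 1 of [BZ16], whose algorithm builds on that of Krishnamurthy and Singh [KS14]. It states error $O((m/d)\sqrt{r\epsilon})$ for $d\ge C(\mu_0r+mr\epsilon)\log^2(n/\delta)$. Ramazanli [Ram22] states the same error with a smaller, adaptively chosen noise term in $d$. Theorem 1(a) multiplies this error by $O((d/m)\sqrt\epsilon)$, removes the term $mr\epsilon$, and saves a logarithm.

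Those two statements also assert that only $r$ columns are measured in full, whereas our start-up cost has a factor $\log(1/\epsilon)$. We do not rely on their analysis, because Lemma 2 of [BZ16] fails as stated. To see this, let $a=10\sqrt\epsilon$ and
$$\tilde u_1=e_1,\qquad u_1=e_1+\epsilon e_4,\qquad u_2=\tilde u_2=e_1+ae_2,\qquad u_3=\tilde u_3=e_2+ae_3.$$
The hypotheses of that lemma hold for small $\epsilon$. Yet $u_1-u_2+au_3=\epsilon(100e_3+e_4)$ makes a constant angle with the span of the $\tilde u_i$, where the lemma claims $O(\sqrt\epsilon)$.

For offline completion from passive samples, the optimal noiseless order $\mu_0rn\log n$ was recently obtained for square matrices [Har26]. The guarantees for arbitrary noise in [CP10, KLL+23] bound the Frobenius error of the whole matrix, which is a different objective. Determinant potentials related to Lemma 5 appear in geometric streaming [WY22, EKM+24], where every vector is seen in full and the distortion has additional logarithmic factors.

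### 3.2 Lower Bound

We now show that no algorithm can avoid the loss incurred by the hull test. Let $\alpha(r,N)$ be the least possible value of $\max_{s\ne t}|\langle x_s,x_t\rangle|$ over $N$ unit vectors in $\mathbb R^r$.

The idea is to tilt $U$ toward a few hidden rows, along the direction of one column. That column moves by about $\lambda\epsilon$. Every other column moves by at most about $\alpha\lambda\epsilon$, and the noise can undo this when $\alpha\lambda<1$. The tilt is then visible only in a few entries of a single column.

**Theorem 6 (Lower Bound for All Algorithms).** *Let $\mu_0\ge4$, $m\ge4r$ and $\lambda^2\epsilon\le1$. Consider any randomized algorithm with amplification $\lambda$ and sample complexity $T$. It may be offline and may choose entries adaptively.*

*(a) We have $T\ge c\,n\min\{m,\ \mu_0r\log(1/\delta)\}$.*

*(b) If $2\le N\le n$ and $(1+\epsilon)\lambda\,\alpha(r,N)\le1$, then*
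$$T\ge c\,N\min\Big\{m,\ \frac{\mu_0r\log(1/\delta)}{(\lambda\epsilon)^2}\Big\}.$$

*Proof.* Let the columns of $Q\in\mathbb R^{m\times r}$ be the normalized indicators of $r$ disjoint blocks of $\lceil m/(4r)\rceil$ rows. Every row of $Q$ has squared norm at most $4r/m\le h/m$. The set $O$ of rows outside the blocks has size at least $m/2$. For $J\subseteq O$, let $w_J$ be the normalized indicator of $J$.

Put $\eta=(1+\epsilon)\lambda\epsilon$. Then $\eta^2\le(1+\epsilon)^2\epsilon\le2\epsilon$, so
$$\sqrt{1+\eta^2}<1+\epsilon.\tag{9}$$

*Instances for (b).* Choose unit vectors $x_1,\dots,x_N$ attaining $\alpha=\alpha(r,N)$, and set $x_s=x_N$ for $s>N$. The reference matrix $M^0$ has columns $Qx_s$. It is a valid instance with no noise.

Let $\ell=\lceil\eta^2m/h\rceil$. For a target $t\in[N-1]$, a set $J\subseteq O$ of size $\ell$, and a sign, define
$$z_s^\pm=Qx_s\pm\eta\langle x_s,x_t\rangle w_J,\qquad L_s^\pm=\frac{z_s^\pm}{\|z_s^\pm\|},\qquad M_s^\pm=\begin{cases}z_t^\pm,&s=t,\\ Qx_s,&s\ne t.\end{cases}$$

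We check that these are valid instances. The clean columns lie in the $r$-dimensional space of vectors $u=Qx\pm\eta\langle x,x_t\rangle w_J$. The two summands have disjoint supports, so $\|u\|\ge\|x\|$ and
$$u_i^2\le\max\{h/m,\ \eta^2/\ell\}\,\|x\|^2\le(h/m)\|u\|^2.$$
This is (1). For $s\ne t$, the unit vectors $L_s^\pm$ and $M_s^\pm$ make an angle of at most $\arctan(\eta\alpha)\le\epsilon$, so their distance is at most $\epsilon$. For $s=t$, the noise has norm $\sqrt{1+\eta^2}-1<\epsilon$ by (9).

*Instances for (a).* Let every column of $M^0$ equal the first column $Q_1$ of $Q$. Take $\ell=\lceil m/h\rceil$ and allow any target $t\in[n]$. Set $z_t^\pm=Q_1\pm\eta w_J$ and $z_s^\pm=Q_1$ for $s\ne t$. Let $M_s^\pm=z_s^\pm$ and $L_s^\pm=z_s^\pm/\|z_s^\pm\|$. The clean columns lie in the span of $w_J,Q_1,\dots,Q_{r-1}$, which satisfies (1). The noise bound again follows from (9).

*Counting samples.* In both constructions, $M^\pm$ agrees with $M^0$ outside $J\times\{t\}$. Also, by (9),
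$$\|L_t^+-L_t^-\|=\frac{2\eta}{\sqrt{1+\eta^2}}>2\lambda\epsilon.$$
Run the algorithm on $M^0$, $M^+$ and $M^-$ with the same random bits. If the run on $M^0$ avoids $J\times\{t\}$, the three runs have the same output. That output is wrong for at least one of $M^\pm$. So for every $(t,J)$, the run on $M^0$ avoids $J\times\{t\}$ with probability at most $2\delta$.

Let $n'$ be the number of targets, and choose $t$ and $J$ uniformly and independently of the algorithm. We may assume $T\le n'm/16$, since otherwise the theorem holds. Let $d_t$ be the number of entries of column $t$ read on $M^0$. By Markov's inequality, $d_t\le2T/n'\le m/8$ with probability at least $1/2$.

Since $\ell-1\le m/4$, on this event $J$ misses all of those entries with conditional probability at least
$$\prod_{j=0}^{\ell-1}\Big(1-\frac{d_t}{|O|-j}\Big)\ge\Big(1-\frac{4d_t}m\Big)^\ell\ge e^{-8\ell d_t/m}\ge e^{-16\ell T/(n'm)}.$$
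It follows that $2\delta\ge\frac12e^{-16\ell T/(n'm)}$, that is,
$$T\ge\frac{n'm}{16\ell}\log\frac1{4\delta}.$$
Finally, $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. The ratio $m/\ell$ is at least $\frac12\min\{m,h\}$ in (a), and at least $\frac12\min\{m,h/\eta^2\}$ in (b). As $\eta\le\frac54\lambda\epsilon$, both claims follow. ∎

The cost is incurred on $M^0$, which has no noise. An algorithm that promises this accuracy must pay for it even when the input turns out to be clean.

**Corollary 7 (Sharp Threshold).** *Fix $0<\gamma<1/2$ and let $r$ be sufficiently large. Suppose that $n\le r^{3/2}/2$, or that $r$ is a power of four and $n\le r^2/2$. Let $\mu_0\ge4$, $m\ge4r$, $\epsilon\le1/(4r)$ and $\delta\le1/n$. Define*
$$d^*(\lambda)=\begin{cases}\min\{m,\ (\lambda\epsilon)^{-2}\mu_0r\log(1/\delta)\},&30\le\lambda\le(1-\gamma)\sqrt r,\\[2pt] \min\{m,\ \mu_0r\log(1/\delta)\},&(1+\gamma)\sqrt r\le\lambda\le\epsilon^{-1/2}.\end{cases}$$
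*Then, for $\lambda$ in either range,*
$$c\,n\,d^*(\lambda)\le T^*(\lambda)\le C_\gamma\big(n\,d^*(\lambda)+mr\log(1/\epsilon)\big).$$

*Proof.* The upper bounds follow from Theorem 1, with $\gamma/2$ in part (a), and from $T^*\le mn$. In the second range, the lower bound is Theorem 6(a). In the first range it is Theorem 6(b) with $N=n$, since $\alpha(r,n)\le(1+o(1))/\sqrt r$ by Lemma 9. ∎

For every polynomial stream length $n\le r^A$, Lemma 9 gives the same conclusion with the first range replaced by $30\le\lambda\le c\sqrt r/A$. The threshold thus remains of order $\sqrt r$.

The use of nearly orthogonal vectors to hide one large value among small errors comes from Du et al. [DKWY20] and Lattimore, Szepesvári and Weisz [LSW20]. They show an amplification of roughly the square root of the dimension for misspecified linear models with known features. Cao, Liu and Vempala [CLV22] prove a related loss, up to constants, for life-long learning of halfspaces. Their lower bound uses exponentially many tasks and applies to learners that call a single-task learner as a black box. In our setting the features are unknown, the algorithm is unrestricted, and both the leading constant of the threshold and the cost of crossing it are determined.

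### 3.3 Extension to Long Streams

A long stream can amortize a larger dictionary. The hull test can then use a smaller $\Lambda$ with the same order of samples per column. We analyze this by passing to tensor powers, as in Barvinok's approximation of convex bodies by polytopes [Bar14].

**Theorem 8 (Larger Dictionaries).** *For suitable parameters, Algorithm 1 has sample complexity $O(\mu_0rn\log(n/\delta)+mK\log(1/\epsilon))$ in each of the following cases.*

*(a) For any integer $1\le k\le r$, the amplification is $C\sqrt{r/k}$ and $K=k\binom{r+k-1}k$.*

*(b) If $r$ is sufficiently large and $\epsilon\ge2^{-r}$, the amplification is $0.85\sqrt r$ and $K=r^2$.*

*Proof.* Raise (7) to the power $k$ and use $(a+b)^k\ge a^k+b^k$ for $a,b\ge0$. This shows that if $(y_j)$ is $(\Lambda,\rho)$-extreme, then $(y_j^{\otimes k})$ is $(\Lambda^k,\rho^k)$-extreme. By Lemma 4, it suffices in each case to bound $K_{\rm ext}$ and the error.

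For (a), take $p=1/(4h)$, $\rho=3\epsilon$ and $\Lambda=4\sqrt{r/k}$. The amplification follows from (4). Removing the noise changes the distance from a column to the scaled hull of its predecessors by at most $(\Lambda+1)\epsilon\le2\Lambda\epsilon$. So the clean columns of a $(\Lambda,3\epsilon)$-extreme sequence are $(\Lambda,\epsilon)$-extreme.

Their $k$-th tensor powers are unit vectors in a space of dimension
$$D=\binom{r+k-1}k\le(2er/k)^k\le\Lambda^{2k}/2.$$
Lemma 5 with $\nu=0$ and $\gamma=1$ gives $K_{\rm ext}\le16D\log(1+\epsilon^{-2k})=O(kD\log(1/\epsilon))$.

For (b), take $\gamma=10^{-3}$, $p=\gamma/(4h)$, $\rho=\gamma\epsilon$ and $\Lambda=0.845\sqrt r$. By (4), the amplification is at most $0.847\sqrt r+41\le0.85\sqrt r$. Here $\rho$ is too small for us to discard the noise, so we compress it.

Consider an extreme sequence $y_j=l_j+\xi_j$ of length $K'\le r^4$, with unit vectors $\theta_j$ satisfying (7). By Lemma 11, there is a linear map $\Pi$ into $\mathbb R^s$, with $s=O(\log r)$, that preserves all inner products among the vectors $\theta_j$ and $\xi_j/\epsilon$ to within $\gamma/4$. In $U\oplus\mathbb R^s$, define
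$$y_j'=(l_j,\Pi\xi_j),\qquad\theta_j'=(P_U\theta_j,\Pi\theta_j).$$
These vectors have norm at most $2$, and $|\langle\theta_j',y_i'\rangle-\langle\theta_j,y_i\rangle|\le\rho/4$. Hence
$$\langle\theta_j',y_j'\rangle>\Lambda\Big(\max_{i<j}|\langle\theta_j',y_i'\rangle|+\rho/2\Big),$$
so $(y_j')$ is $(\Lambda,\rho/4)$-extreme.

Its tensor squares lie in dimension $D=\binom{r+s+1}2=(\frac12+o(1))r^2$, while $\Lambda^4>0.509r^2\ge(1+\gamma)D$. Lemma 5 with $\nu=0$ gives $K'\le Cr^2\log(1/\epsilon)$. For large $r$ this is less than $r^4$, because $\epsilon\ge2^{-r}$. Every prefix of an extreme sequence is extreme, so the same bound holds for $K_{\rm ext}$. ∎

Table 1 compares these start-up costs with the lower bound. Assume the hypotheses of Theorem 6, that $r$ is a large power of four, and that $2^{-r}\le\epsilon\le\lambda^{-1}\sqrt{\mu_0r/m}$. Then
$$c\,m\min\{n,K_-\}\le T^*(\lambda)\le C\big(\mu_0rn\log(n/\delta)+mK_+\log(1/\epsilon)\big).$$

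**Table 1: Start-up cost, in units of full columns.**

| Amplification $\lambda$ | Lower bound $K_-$ | Upper bound $K_+$ |
|---|---|---|
| $\lambda\ge1.01\sqrt r$ | $r$ | $r$ |
| $0.85\sqrt r\le\lambda\le0.99\sqrt r$ | $r^2$ | $r^2$ |
| $C\le\lambda\le\sqrt r$ | $\exp(r/(7\lambda^2))$ | $\exp(O(r\lambda^{-2}\log\lambda))$ |

The lower bounds are Theorem 6(b), applied with $\alpha(r,r)=0$ and with Facts 1 and 4 of Lemma 9, respectively. The upper bounds are Theorem 1(a), Theorem 8(b), and Theorem 8(a) with $k=\lceil C^2r/\lambda^2\rceil$. The second row shows that the range $n\le r^2/2$ in Corollary 7 cannot be extended by more than a factor $O(\log(1/\epsilon))$.

## 4 Conclusions

Under bounded deterministic noise, life-long matrix completion can approach error $\sqrt r\,\epsilon$ on every column with $O(\mu_0r\log(n/\delta))$ samples per column. Below this threshold, an algorithm must pay a factor $(\lambda\epsilon)^{-2}$ more per column, or a start-up cost that jumps to $r^2$ full columns and eventually becomes exponential.

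We have not addressed whether the factor $\log(1/\epsilon)$ in the start-up cost is needed. We also leave a factor $\log\lambda$ between the exponents in the last row of Table 1. It parallels the gap in Alon's bound on the rank of matrices close to the identity [Alo09].

## Appendix A: Facts on Nearly Orthogonal Vectors

**Lemma 9.** *The following known bounds hold for $N\ge2$.*

1. *If $r$ is a power of four and $N\le r^2/2$, then $\alpha(r,N)\le1/\sqrt r$.*
2. *If $N\le r^{3/2}/2$, then $\alpha(r,N)\le(1+o(1))/\sqrt r$ as $r\to\infty$.*
3. *If $A\ge1$ and $N\le r^A$, then $\alpha(r,N)\le CA/\sqrt r$.*
4. *For all $N$, $\alpha(r,N)\le2\sqrt{(\log N)/r}$.*

*Proof.* For Fact 1, when $r$ is a power of four there are $r/2+1$ orthonormal bases of $\mathbb R^r$ such that vectors from different bases have inner product $\pm1/\sqrt r$ [CCKS97].

Fact 2 follows the Steiner construction [FMT12]. By the prime number theorem for arithmetic progressions, there is a prime $q\equiv3\pmod4$ with $(1-o(1))\sqrt r\le q\le\sqrt r$. Delete one column from Paley's Hadamard matrix of order $q+1$. On each line of $\mathbb F_q^2$, place each of the resulting $q+1$ rows, scaled by $q^{-1/2}$. This gives more than $q^3$ unit vectors in $\mathbb R^{q^2}$. Two on the same line have inner product $\pm1/q$. Two on different lines share at most one coordinate, so their inner product is also at most $1/q$ in absolute value.

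Fact 3 is DeVore's construction [DeV07]. We may assume $r\ge16$. Choose a prime $q\in[\sqrt r/2,\sqrt r]$ and put $j=\lceil4A\rceil$. If $j\ge q$, the claim follows from $\alpha\le1$. Otherwise, take the normalized indicators of the graphs of the $q^{j+1}\ge r^A$ polynomials of degree at most $j$ over $\mathbb F_q$. Their pairwise inner products lie in $[0,j/q]$.

For Fact 4, choose $N$ independent uniform vectors from $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, a given pair violates the bound with probability at most $2/N^2$. There are fewer than $N^2/2$ pairs. ∎

## Appendix B: Concentration Results

**Lemma 10 (Matrix Chernoff Bound [Tro12]).** *Let $X$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $\beta$, with $\mathbb EX=I$. Then $\frac12I\preceq X\preceq2I$ with probability at least $1-2re^{-1/(8\beta)}$.*

To obtain (5), let $Q$ be an orthonormal basis of $U$ and apply the lemma to $X=Q^TR^TRQ$, with $\beta=h/d_0$.

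**Lemma 11 (Johnson–Lindenstrauss [JL84], inner product form).** *Let $0<\zeta<1$. For any $N\ge2$ vectors $v_i$ of norm at most one, there is a linear map $\Pi$ into $\mathbb R^s$, with $s\le C\zeta^{-2}\log N$, such that $|\langle\Pi v_i,\Pi v_j\rangle-\langle v_i,v_j\rangle|\le\zeta$ for all $i,j$.*
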